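# Listing all minimum cost flows with few changes: a near-linear lower bound for arc values and a polylogarithmic upper bound for cycle coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much must change from one flow to the next when all $F$ optimal integer flows of a network with $m$ arcs and finite integer capacities are listed. Könen, Schmidt and Spisla list these flows in $O(m)$ amortized time per flow after preprocessing. We show that this is optimal up to a logarithmic factor for algorithms that keep the current flow in an array with one cell per arc, even if no arc is constant and no two arcs are in series. For this, we construct planar 3-connected unit capacity networks in which every order changes $\Omega(m/\log m)$ arc values per flow on average.

In contrast, every network has an optimal tree solution and an order of its optimal flows in which only $O(\log^6 m)$ coefficients of the *induced cycles* change per flow on average. The tree must be chosen well, since a bad one can force $\Omega(m/\log m)$ changes. For unit capacities, we also show that $O(m\log^7 m/\log F)$ changes of arc values per flow suffice on average, while our networks need $\Omega(m/\log F)$. The upper bounds count changes and do not give a faster algorithm for finding the order.

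## 1 Introduction

Consider a connected directed graph with $n$ nodes and $m$ arcs, finite integer capacities, integer node balances and real arc costs. The *all optimal integer flow* (AOF) problem asks for a list of all $F$ integer flows of minimum cost. Such a list is useful when the final choice depends on criteria that the costs do not capture. If consecutive flows are similar, these criteria can be updated along the list and need not be evaluated from scratch.

Hamacher's ranking method [8] solves the AOF problem in polynomial time per flow. Könen, Schmidt and Spisla [9] reduce the total time to $O(F(m+n)+mn+M)$, where $M$ is the time for one minimum cost flow computation. They also write every optimal flow as an optimal tree solution plus a conical combination of the cycles induced by its non-tree arcs. They suggest that a structured exploration of these combinations might lead to a better algorithm.

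Faster methods are known for bipartite perfect matchings. Uno [16] obtains $O(\log n)$ amortized time per matching by repeatedly deleting useless edges and contracting paths. Fink [6] obtains constant amortized time with a representation by circuits, and gives graphs on which this is impossible if the matching is kept in an array. Naddef and Pulleyblank [12] show that every 0/1-polytope has a Hamilton path, and such paths can be computed efficiently [7, 10]. For unit capacities, consecutive flows then differ in a single cycle, but this cycle may be long. For paths, Eppstein [4] shows the value of recording only the arcs outside a fixed tree.

We ask how many changes are unavoidable if the order of the flows may be chosen freely. A single directed cycle with unit capacities already forces $\Omega(m)$ changes per flow. This obstacle is superficial, since it disappears when arcs in series are merged. One might hope that merging such arcs and deleting constant ones always permits a much cheaper listing.

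Our first result refutes this. We construct planar 3-connected unit capacity networks to which neither reduction applies, and in which every order changes at least $m/(12\log m)$ arc values per flow on average. Hence, among algorithms that hold each flow in an array with one cell per arc, the running time of [9] can be improved by at most a logarithmic factor, even on such networks.

Our second result shows that conical combinations escape this bound. For every network there is one optimal tree solution for which a suitable order changes only $O(\log^6 m)$ coefficients per flow on average. This bound is independent of $F$ and of the capacities. For unit capacities, the same proof shows that the trade-off between $F$ and the number of changed arc values in our construction is best possible up to polylogarithmic factors. To our knowledge, neither the lower bound for 3-connected networks nor a polylogarithmic upper bound for a fixed tree was known.

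The upper bound combines the feedback set theorem of Seymour [14] and Even et al. [5] with the integer decomposition property of Baum and Trotter [3]. As in Barvinok [2], we estimate a number of integer flows from a fractional flow. We bound entropy by an explicit encoding, a standard technique (see, e.g., [13]). The final clustering step is borrowed from facility location [11].

Section 2 fixes the notation, and Section 3 proves the lower bound. Section 4 selects the tree. Section 5 bounds the number of flows with few short residual cycles, and Section 6 derives the order from this bound.

## 2 Minimum cost flows and their listings

We refer to [1] for basic facts on flows. Let $D=(V,A)$ be a connected directed graph without loops, with finite integer bounds $l\le u$, integer balances $b$ and real costs. We assume that the network is feasible and that $m\ge4$. Logarithms are binary. A *flow* is always feasible and integer unless we call it fractional. The network has *unit capacities* if $l=0$ and $u=1$.

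The residual graph $D_x$ of a flow $x$ contains a forward copy of the arc $a$ if $x_a<u_a$, and a backward copy if $x_a>l_a$. The two copies of one arc are *symmetric*. Following [9], a simple directed cycle $C$ in $D_x$ is *proper* if it contains no symmetric pair. Let $\chi(C)\in\{-1,0,1\}^A$ be its signed incidence vector. Different proper cycles yield different flows $x+\chi(C)$. For $R\subseteq A$, the graph $D_x-R$ arises by deleting all copies of arcs in $R$.

**Property 2.1** ([1]). *For flows $x$ and $y$, we have $x-y=\sum_j\chi(C_j)$ for proper cycles $C_j$ of $D_y$, not necessarily distinct, such that each arc $a$ is used by exactly $|x_a-y_a|$ of them.*

**Property 2.2** ([1, 3]). *A network with integer data that has a fractional flow also has a flow. For a positive integer $t$, every flow for the data $(tl,tu,tb)$ is a sum of $t$ flows for $(l,u,b)$.*

A *tree solution* $(f,T)$ consists of a flow $f$ and a spanning tree $T$ such that every arc outside $T$ is at one of its bounds. It is *optimal* if the node potential that gives zero reduced cost to $T$ satisfies complementary slackness with $f$. An optimal tree solution always exists.

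Each arc $a\notin T$ closes an *induced cycle* $C_a$ with $T$, oriented so that it moves $a$ away from its bound. Every flow $x$ has the unique representation
$$x=f+\sum_{a\notin T}\lambda_a\chi(C_a),\qquad \lambda_a=|x_a-f_a|.$$
If $(f,T)$ and $x$ are optimal, only cycles of zero cost occur [9]. Between two flows, the coefficient $\lambda_a$ changes exactly when $x_a$ does. One definition therefore covers both representations.

**Definition 2.3.** *For $S\subseteq A$ and $x,y\in\mathbb Z^A$, let $d_S(x,y)=|\{a\in S: x_a\ne y_a\}|$. The* change rate *of $S$ is*
$$\gamma(S)=\min\ \frac1F\sum_{i=1}^{F-1}d_S(x^i,x^{i+1}),$$
*where the minimum is over all orders $x^1,\dots,x^F$ of the optimal flows.*

Thus $\gamma(A)$ counts changed arc values, and $\gamma(A\setminus T)$ counts changed coefficients. Note that $d_S$ satisfies the triangle inequality.

**Definition 2.4.** *A network is* irreducible *if none of the functions $x_a$, $x_a+x_{a'}$ and $x_a-x_{a'}$ with $a\ne a'$ is constant on the optimal flows.*

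In particular, an irreducible network has neither constant arcs nor arcs in series.

## 3 A lower bound on the number of changed arcs

We start from long disjoint cycles, whose flows are far apart. Making this network irreducible requires many further arcs, and these create new flows that are close to each other. We place the new arcs so that using any of them blocks more than half of the long cycles. The new flows then remain a minority.

Let $k\ge3$ and $2\le L\le2^{k-2}$ be integers. The network $D(k,L)$ has unit capacities, zero balances and zero costs, so all its flows are optimal. It consists of two *hubs* $\sigma,\tau$ and the following parts.

- For $j=1,\dots,2k$, the *ring* $R_j$ is the directed cycle $\alpha_j,\omega_j,v_{j,1},\dots,v_{j,L},\alpha_j$. The rings are node-disjoint.
- The *spine* is the directed path $\sigma,\alpha_1,\omega_1,\alpha_2,\omega_2,\dots,\alpha_{2k},\omega_{2k},\tau$. It shares the arc $(\alpha_j,\omega_j)$ with $R_j$. We call $(\omega_k,\alpha_{k+1})$ the *middle arc*.
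- The *spokes* are the arcs $(\tau,v_{j,i})$ for $j\le k$ and the arcs $(v_{j,i},\sigma)$ for $j>k$, where $1\le i\le L$.

The number of arcs is $m=4kL+6k+1$.

**Lemma 3.1.** *The network $D(k,L)$ is planar, 3-connected and irreducible.*

**Proof.** Draw the spine on a horizontal line. Draw the rest of $R_j$ as an arch above the line if $j\le k$, and below it otherwise. The spokes at $\tau$ fit into the upper half-plane and those at $\sigma$ into the lower one. So the graph is planar.

For connectivity we ignore directions. The graph has a symmetry that reverses the spine. The graph without $\tau$ is 2-connected: it contains the cycle that follows the spine from $\sigma$ to $\omega_{2k}$ and returns through $v_{2k,1}$, and all other nodes lie on ears of this cycle. By symmetry, a separating set of at most two nodes contains no hub.

Now delete at most two nodes that are not hubs. The hubs remain connected, because they are joined by the internally disjoint paths
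$$(\sigma,\alpha_1,v_{1,L},\tau),\quad(\sigma,v_{k+1,L},\alpha_{k+1},\omega_k,v_{k,1},\tau),\quad(\sigma,v_{2k,1},\omega_{2k},\tau).$$
Every $v_{j,i}$ is adjacent to a hub. Every $\alpha_j$ has three internally disjoint paths to the set of hubs: through $v_{j,L}$, through $\omega_j,v_{j,1}$, and through $\omega_{j-1},v_{j-1,1}$. For $j=1$, the last path is replaced by the edge to $\sigma$. The nodes $\omega_j$ are symmetric. Hence the remaining graph is connected.

Finally, the directed graph is strongly connected, so its directed cycles span the space of circulations. These cycles and the zero vector are flows. A linear form that is constant on the flows therefore vanishes on all circulations. By 3-connectivity, for any arcs $a\ne a'$ some undirected cycle contains $a$ and avoids $a'$. None of $x_a$ and $x_a\pm x_{a'}$ vanishes on its incidence vector. ∎

Call a flow *regular* if it is zero on the middle arc, and *exceptional* otherwise.

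**Lemma 3.2.** *The regular flows are the $4^k$ unions of rings. There are $2L(2^k-1)$ exceptional flows.*

**Proof.** Every flow is a union of arc-disjoint directed cycles. Consider the sequence
$$R_{k+1},\dots,R_{2k},\ \sigma,\ \tau,\ R_1,\dots,R_k.$$
Every arc outside the rings leads forward in this sequence, except for the middle arc. So the rings are the only directed cycles avoiding the middle arc, which proves the first claim.

An exceptional flow thus consists of one cycle $C$ through the middle arc and some rings that are arc-disjoint from $C$. The cycle $C$ passes through exactly one hub. If this hub is $\tau$, then $C$ follows the spine from $\alpha_{k+1}$ to $\tau$, takes a spoke to some $v_{j,i}$ with $j\le k$, follows $R_j$ to $\alpha_j$, and continues along the spine. It shares an arc with every ring except $R_1,\dots,R_{j-1}$. This gives
$$\sum_{j=1}^kL\,2^{j-1}=L(2^k-1)$$
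flows. The case of $\sigma$ is symmetric after reversing all arcs. ∎

**Theorem 3.3.** *For $k\ge3$ and $2\le L\le2^{k-2}$, the planar, 3-connected and irreducible unit capacity network $D(k,L)$ satisfies*
$$\gamma(A)\ge\frac{m}{12k}\ge\frac{m}{6\log F}.$$
*It also has an optimal tree solution $(f,T_0)$ with $\gamma(A\setminus T_0)\ge m/(16k)$. For $L=2^{k-2}$, these two change rates are at least $m/(12\log m)$ and $m/(16\log m)$, respectively.*

**Proof.** Let $E$ be the number of exceptional flows. By Lemma 3.2,
$$E\le2^{k-1}(2^k-1)\le\tfrac12\,4^k-1,\qquad\text{and so}\qquad4^k\le F\le\tfrac32\,4^k.$$
In any order, the exceptional flows split the regular ones into at most $E+1$ runs. Hence at least $4^k-E-1\ge F/3$ steps lead from a regular flow to another regular flow. Each such step changes all $L+2$ arcs of some ring. Since $m\le4k(L+2)$ and $\log F\ge2k$, we obtain
$$\gamma(A)\ge\frac{L+2}3\ge\frac m{12k}\ge\frac m{6\log F}.$$

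The spine and the spokes form a spanning tree $T_0$, which gives an optimal tree solution with the zero flow. Each ring has $L+1\ge\frac34(L+2)$ arcs outside $T_0$, so $\gamma(A\setminus T_0)\ge m/(16k)$. If $L=2^{k-2}$, then $m\ge2^k$ and hence $k\le\log m$. ∎

### 3.1 Remarks

An algorithm that successively holds all optimal flows in an array with one cell per arc performs at least $F\gamma(A)$ write operations. Polynomial preprocessing cannot absorb this cost. For any fixed $c\ge2$, the choice $L=2^{\lfloor k/c\rfloor}$ gives $F\ge m^c$ for large $k$, while still $\gamma(A)=\Omega(m/\log m)$.

The high degree of the hubs is not essential. Take two arcs leaving $\tau$ that are consecutive in the drawing, give them a new common tail, and join $\tau$ to this tail by a new unit capacity arc of cost zero. Repeat this until $\tau$ has degree three, and treat $\sigma$ symmetrically. These node splittings preserve planarity and 3-connectivity [15]. They also preserve the flows, since each hub carries at most one unit, and they less than double $m$. So the lower bound on $\gamma(A)$ holds for cubic networks with half the constant.

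## 4 Choosing the tree

We now turn to the upper bound. As in [9], we first pass to a reduced network. Take the potential of an optimal tree solution, delete all arcs of nonzero reduced cost, and adjust the balances by their flow values. The deleted arcs are constant on the optimal flows, and the flows of the reduced network correspond exactly to the optimal flows of $D$. The reduced network is connected, and each of its tree solutions extends to an optimal tree solution of $D$.

From now on, $D$ denotes the reduced network. We keep $m\ge4$ as an upper bound on its number of arcs.

Let $\bar x$ be the average of all $F$ flows. For each arc $a$, let $\beta_a\in\{l_a,u_a\}$ be a bound nearest to $\bar x_a$, and define the weight
$$q_a=\min\{1,|\bar x_a-\beta_a|\}.$$
We write $q(S)=\sum_{a\in S}q_a$. The vector $\beta$ need not be a flow. The integers $x_a-\beta_a$ are either all nonnegative or all nonpositive as $x$ ranges over the flows. So at most $q_aF$ flows have $x_a\ne\beta_a$, and
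$$\sum_xd_S(x,\beta)\le F\,q(S)\qquad\text{for all }S\subseteq A.\tag{1}$$

Let $T^*$ be a spanning tree of maximum weight with respect to $q$, and put
$$\varphi=q(A\setminus T^*).$$
The tree $T^*$ need not belong to a tree solution, but a similar tree does.

**Lemma 4.1.** *There is a tree solution $(f,T)$ with $q(A\setminus T)\le2\varphi$.*

**Proof.** Let $B=\{a\notin T^*:q_a<1\}$. The function $\sum_{a\in B}|x_a-\beta_a|$ is affine on the flow polytope and has the value $q(B)$ at $\bar x$. Let $f$ be a vertex minimizing it. Since $f$ is integer, at most $q(B)$ arcs of $B$ have $f_a\ne\beta_a$. There are exactly $\varphi-q(B)$ further arcs outside $T^*$.

The arcs on which $f$ lies strictly between its bounds form a forest, and we have shown that at most $\varphi$ of them lie outside $T^*$. Extend this forest by arcs of $T^*$ to a spanning tree $T$. Then $(f,T)$ is a tree solution, and $|T^*\setminus T|=|T\setminus T^*|\le\varphi$. Hence $q(A\setminus T)\le\varphi+|T^*\setminus T|\le2\varphi$. ∎

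By (1), this tree already has change rate $O(\varphi)$. However, $\varphi$ can be of order $m$. The next lemma shows that a large $\varphi$ forces many flows to lie halfway between any given flow $x$ and the average. Let $N(x)$ be the set of flows $y$ with
$$\Bigl|y_a-\frac{x_a+\bar x_a}2\Bigr|\le2\qquad\text{for all }a\in A.$$

**Lemma 4.2.** *For every flow $x$, the set $N(x)$ is nonempty and $\log|N(x)|\ge(\varphi-1)/(3\log m)$.*

**Proof.** Let $h=(x+\bar x)/2$, and define
$$l'_a=\max\{l_a,\lfloor h_a\rfloor-1\},\qquad u'_a=\min\{u_a,\lceil h_a\rceil+1\}.$$
Every flow for $(l',u',b)$ belongs to $N(x)$. The vector $h$ is a fractional flow for these data, so $N(x)\neq\emptyset$. Moreover, $h_a$ has distance at least $q_a/2$ from both $l'_a$ and $u'_a$.

For $0<\theta\le1$, let $A_\theta=\{a:q_a\ge\theta\}$ and $\mu(\theta)=|A_\theta\setminus T^*|$. Since $T^*$ has maximum weight, $T^*\cap A_\theta$ is a maximal forest in $A_\theta$. So $A_\theta$ has exactly $2^{\mu(\theta)}$ subsets in which all degrees are even. Each of them is the support of a circulation with entries in $\{-1,0,1\}$.

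Put $t=\lceil2/\theta\rceil\le3/\theta$. Then $th$ is a fractional flow for $(tl',tu',tb)$ that has distance at least one from both bounds on $A_\theta$. Tightening these bounds by one and applying Property 2.2 gives an integer flow with the same property. Adding the above circulations to it yields $2^{\mu(\theta)}$ different flows for $(tl',tu',tb)$.

By Property 2.2, each of them is a sum of $t$ members of $N(x)$. Therefore $2^{\mu(\theta)}\le|N(x)|^t$, and so $\mu(\theta)\le3\log|N(x)|/\theta$. Using $\mu(\theta)\le m$ for $\theta\le1/m$, we get
$$\varphi=\int_0^1\mu(\theta)\,d\theta\le1+3\ln m\cdot\log|N(x)|\le 1+3\log m\cdot\log|N(x)|.\qquad∎$$

## 5 Bounds on the number of flows with few short cycles

Fix a set $S\subseteq A$. We measure the length of a cycle by its number of arcs in $S$.

**Definition 5.1.** *Let $g,s\ge1$ be integers. A flow $x$ is $(g,s)$-*rigid *if $D_x$ has at most $s$ proper cycles with fewer than $g$ arcs of $S$.*

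We will show that rigid flows have short descriptions. A light set of arcs meets all proper cycles of a rigid flow. Once it is deleted, the network can be cut into small parts between which little flow is exchanged. We use the following known result.

**Theorem 5.2** (Seymour [14]; weighted form by Even, Naor, Schieber and Sudan [5]). *Let a directed graph with at most $2m$ nodes have node weights $w\ge0$. Let $z\ge0$ be node values whose sum over every directed cycle is at least one. Then some node set of weight at most $\rho\sum_vw_vz_v$ meets every directed cycle, where $\rho=\rho(m)=O(\log m\log\log m)$.*

**Lemma 5.3.** *Let $y$ be $(g,s)$-rigid and $w\in[0,8]^A$. Then there is a set $R\subseteq A$ such that $D_y-R$ has no proper cycle and*
$$w(R)\le8s+2\rho\,w(S)/g.$$

**Proof.** Let $R_0$ contain one arc from each proper cycle with fewer than $g$ arcs of $S$. Then $w(R_0)\le8s$.

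Form an auxiliary directed graph whose nodes are the arcs of $D_y-R_0$, weighted by $w$. Join $e$ to $e'$ if the head of $e$ is the tail of $e'$ and the two are not symmetric. Every proper cycle of $D_y-R_0$ is a directed cycle of this graph.

Conversely, a directed cycle of the auxiliary graph is a closed walk in which no two consecutive arcs are symmetric. A shortest closed subwalk of it is a simple cycle. This cycle is proper, since a simple cycle containing a symmetric pair consists of that pair alone. It avoids $R_0$ and therefore has at least $g$ arcs of $S$.

So Theorem 5.2 applies with $z=1/g$ on the copies of arcs in $S$ and $z=0$ elsewhere. Each arc has at most two copies, so the resulting node set has weight at most $2\rho\,w(S)/g$. Adding the corresponding arcs to $R_0$ gives $R$. ∎

**Lemma 5.4.** *Suppose that $D_y-R$ has no proper cycle, and let $W\subseteq V$ with $|W|\ge2$. Then $W$ can be partitioned into parts of size at most $|W|/2$ such that every simple directed path of $D_y-R$ inside $W$ has at most four arcs joining different parts.*

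**Proof.** Consider the strong components of the subgraph of $D_y-R$ induced by $W$. An arc inside a component lies on a simple cycle. This cycle is not proper, so it is a symmetric pair. Thus each component consists of symmetric pairs. The underlying arcs form a tree, because an undirected cycle would give a proper cycle.

Sort the components topologically. Let $Q$ be the first one at which the total size reaches $|W|/2$. Let $W^-$ and $W^+$ be the unions of the earlier and the later components. Both have size at most $|W|/2$. Choose a node $v$ of the tree $Q$ such that all components of $Q-v$ have size at most $|Q|/2$.

The parts are $W^-$, $W^+$, $\{v\}$ and the components of $Q-v$, with empty sets omitted. A simple directed path visits, in this order and possibly with omissions, $W^-$, a component of $Q-v$, the node $v$, another component of $Q-v$, and $W^+$. ∎

We write $H$ for Shannon entropy. We use the chain rule and the following coding bound: if a random object is encoded by a prefix-free code over $r$ letters, then its entropy is at most $\log r$ times the expected word length.

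**Lemma 5.5.** *There is an absolute constant $\eta\ge1$ with the following property. Let $X$ be a random flow whose possible values are all $(g,s)$-rigid and differ pairwise by at most $8$ on every arc. Let $\psi=\mathbb E\,d_S(X,\beta)$. Then*
$$H(X)\le\eta\log^2m\,\Bigl(\frac{\rho\psi}g+s\Bigr).$$

**Proof.** We reveal $X$ in rounds. Before each round, the information $Z$ revealed so far determines a partition of $V$ and the values of $X$ on all arcs joining different parts. Initially $Z$ is empty and the partition is $\{V\}$.

*One round.* Draw $Y$ from the conditional distribution of $X$ given $Z$, independently of $X$ given $Z$. Then $Y$ has the same distribution as $X$. In particular, it is rigid. It also agrees with $X$ on all arcs joining different parts. Define
$$w_a=\mathbb E\bigl[\,|X_a-Y_a|\ \big|\ Z,Y\bigr]\in[0,8].$$
By the triangle inequality, $\mathbb E\,w(S)\le8\,\mathbb E\,d_S(X,Y)\le16\psi$.

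Choose $R$ for $Y$ and $w$ by Lemma 5.3. Then refine every part with at least two nodes by Lemma 5.4. We make both choices by fixed rules, so they are functions of $(Z,Y)$.

Let $\Delta$ be the vector that equals $X-Y$ on the arcs joining different parts of the new partition and is zero elsewhere. The new information is $Z'=(Z,Y,\Delta)$. It determines the new partition and the values of $X$ between its parts, as required.

*The cost of a round.* Put $\kappa=\sum_{a\in R}|X_a-Y_a|$. Since $R$ is a function of $(Z,Y)$,
$$\mathbb E\,\kappa=\mathbb E\,w(R)\le8s+32\rho\psi/g.$$
Decompose $X-Y$ into proper cycles of $D_Y$ by Property 2.1. Each cycle lies inside one old part and meets $R$. Altogether, the cycles use arcs of $R$ exactly $\kappa$ times. Removing these occurrences leaves at most $\kappa$ simple paths in $D_Y-R$. Each path has at most four arcs joining different new parts. Hence $\|\Delta\|_1\le5\kappa$.

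Encode $\Delta$ by $\|\Delta\|_1$ signed arcs followed by a stop letter. This gives
$$H(\Delta)\le(5\,\mathbb E\,\kappa+1)\log(2m+1)=O\bigl((\rho\psi/g+s)\log m\bigr).$$
By conditional independence and the chain rule,
$$H(X\mid Z)=H(X\mid Z,Y)\le H(\Delta)+H(X\mid Z').$$

After $\lceil\log n\rceil=O(\log m)$ rounds, all parts are single nodes and $X$ is determined. Summing over the rounds proves the claim. ∎

We now compare this upper bound with the lower bound of Lemma 4.2.

**Lemma 5.6.** *Suppose that $\varphi\ge12\eta\log^3m$, and let $s=\lfloor\varphi/(12\eta\log^3m)\rfloor$. For every integer $g\ge1$, the fraction $\delta$ of flows that are $(g,s)$-rigid satisfies*
$$\delta\le\frac1m+\frac{6\eta\rho\log^3m}{g}\cdot\frac{q(S)}\varphi.$$

**Proof.** We may assume $\delta\ge1/m$. Let $X$ be uniform on the rigid flows. Given $X$, let $X'$ be uniform on $N(X)$. Then $H(X)=\log(\delta F)$ and $H(X')\le\log F$. By the chain rule and Lemma 4.2,
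$$H(X\mid X')=H(X'\mid X)+H(X)-H(X')\ge\frac{\varphi-1}{3\log m}-\log m\ge\frac\varphi{4\log m}.\tag{2}$$
The last step uses $\varphi\ge12\log^3m\ge12\log^2m+4$.

Given $X'=y$, every value $X_a$ is within $4$ of $2y_a-\bar x_a$. So Lemma 5.5 applies to each of these conditional distributions. Its bound is affine in $\psi$, and (1) gives $\mathbb E\,d_S(X,\beta)\le q(S)/\delta$. Averaging over $y$ yields
$$H(X\mid X')\le\frac{\eta\rho\log^2m\cdot q(S)}{\delta g}+\frac\varphi{12\log m}.\tag{3}$$
By (2) and (3), the first term on the right of (3) is at least $\varphi/(6\log m)$. Solving for $\delta$ proves the claim. ∎

## 6 Listing all optimal flows with few changes

A flow that is not rigid has many flows nearby. We use this to group the flows into clusters that are large enough to pay for the long steps between them.

**Lemma 6.1.** *Every set $S\subseteq A$ satisfies*
$$\gamma(S)=O\Bigl(1+\frac{q(S)}{1+\varphi}\,\log^6m\Bigr).$$

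**Proof.** We build a tree whose nodes are the $F$ flows and the additional point $\beta$, with edge lengths $d_S$. Listing the flows in preorder then costs at most twice the length of this tree, by the triangle inequality.

If $\varphi<12\eta\log^3m$, join every flow to $\beta$. By (1), we get $\gamma(S)\le2q(S)$, which is within the claimed bound.

Otherwise, let $s$ be as in Lemma 5.6. Lemma 4.2 gives $F\ge2^s>s$. For a flow $x$, let $r(x)$ be the smallest integer $r\ge0$ such that more than $s$ flows $y$ satisfy $d_S(x,y)\le r$. Let $B(x)$ be the set of these flows for $r=r(x)$. Clearly $r(x)\le m$.

If $r(x)\ge g\ge1$, then $x$ is $(g,s)$-rigid. Indeed, the proper cycles with fewer than $g$ arcs of $S$ give different flows within distance $g-1$ of $x$, and there are at most $s$ such flows. Summing Lemma 5.6 over $g$, we obtain
$$\sum_xr(x)=\sum_{g=1}^m|\{x:r(x)\ge g\}|=O\Bigl(F+F\rho\log^4m\cdot\frac{q(S)}\varphi\Bigr).\tag{4}$$

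Scan the flows by nondecreasing $r(x)$. If $B(x)$ is disjoint from $B(x')$ for all earlier *centers* $x'$, make $x$ a center and join it to $\beta$. Otherwise, join $x$ to an earlier center $x'$ with $B(x)\cap B(x')\ne\emptyset$.

An edge of the second kind has length at most $r(x)+r(x')\le2r(x)$. For a center $x$, averaging the triangle inequality over $B(x)$ gives
$$d_S(x,\beta)\le r(x)+\frac1s\sum_{y\in B(x)}d_S(y,\beta).$$
The sets $B(x)$ of the centers are disjoint. By (1), the total length of the tree is therefore at most
$$2\sum_xr(x)+\frac{F\,q(S)}s.$$
The claim follows from (4), from $\rho=O(\log^2m)$ and from $s\ge\varphi/(24\eta\log^3m)$. ∎

Our main upper bound is now immediate.

**Theorem 6.2.** *Every connected feasible network with $m$ arcs, finite integer bounds, integer balances and real costs has an optimal tree solution $(f,T)$ with*
$$\gamma(A\setminus T)=O(\log^6m).$$
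*That is, its $F$ optimal flows can be ordered so that the coefficients of the cycles induced by $T$ change $O(F\log^6m)$ times in total.*

**Proof.** In the reduced network, take the tree solution of Lemma 4.1 and apply Lemma 6.1 with $S=A\setminus T$. Here $q(S)\le2\varphi$. This tree solution extends to an optimal tree solution of the original network, and the deleted arcs never change. ∎

Applying Lemma 6.1 to all arcs shows that the bound $m/(6\log F)$ of Theorem 3.3 is tight up to polylogarithmic factors.

**Theorem 6.3.** *Every connected unit capacity network with $m$ arcs and $F\ge2$ optimal flows satisfies*
$$\gamma(A)=O\Bigl(\frac{m\log^7m}{\log F}\Bigr).$$

**Proof.** We work in the reduced network. A flow is determined by the set of arcs outside $T^*$ on which it differs from $\beta$. For a uniformly random flow, this set has expected size at most $\varphi$ by (1). Listing its elements followed by a stop letter gives
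$$\log F\le(1+\varphi)\log(m+1).$$
The claim follows from Lemma 6.1 with $S=A$, since $q(A)\le m$ and $\log F\le m$. ∎

### 6.1 Remarks

Theorems 6.2 and 6.3 bound the number of changes, not the time needed to find them. The tree and the order can be computed in time polynomial in $F$ and the input size. One lists all flows with the algorithm of [9], computes $\bar x$, and follows Lemma 4.1. The preorder of a minimum spanning tree on the flows is then within a factor two of the best order. This procedure is slower than the algorithm of [9].

Once the order is known, all optimal flows can be stored as one initial flow and $O(F\log^6m)$ coefficient updates. While these updates are replayed, the value of a tree arc is, up to sign, a sum of node imbalances over a subtree. A standard prefix sum structure therefore supports each update, and each query for an arc value, with $O(\log n)$ arithmetic operations.

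## 7 Conclusion

This paper bounded the number of changes needed to list all minimum cost flows in two representations. For arc values, $\Omega(m/\log m)$ changes per flow can be necessary on average, even in planar, 3-connected and irreducible networks. So the algorithm of Könen, Schmidt and Spisla is within a logarithmic factor of optimal among those that keep one cell per arc. For the coefficients of induced cycles, $O(\log^6m)$ changes per flow suffice on average if the optimal tree solution is chosen well.

Three questions remain open. We do not know whether the logarithmic factor in the lower bound for irreducible networks is necessary. We do not know whether some tree always achieves a constant change rate. Finally, it would be interesting to generate an order as in Theorem 6.2 in polylogarithmic amortized time and polynomial space.
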